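# The Minimax Sample Complexity of Online Strategic Decision Making without Realizable Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who learns from privately informed agents collects confounded data, and often has to apply what is learned to a different population. Hu et al. (2025) showed that $\tilde O(1/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy. Their result assumes a small discriminator class that contains the conditional mean of every model error under the unknown source population. We remove this assumption by testing each model against panels of simulated agents.

Our algorithm recovers the earlier bound whenever it applies, with the product of ill-posedness and concentrability replaced by one transfer coefficient that is never larger. Without discriminators it keeps the $1/\epsilon^2$ rate and depends only logarithmically on the number of private types. If the ill-posedness is unbounded but the transfer coefficient is finite, it attains $1/\epsilon^4$. We prove a lower bound that matches all three regimes up to logarithmic factors, jointly in the horizon, dimension, ill-posedness, transfer coefficient and class sizes.

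## 1 Introduction

Many sequential decision problems involve agents who know something that the decision maker does not. An applicant knows her ability, and a manager knows his effort. This private information affects both the feedback an agent produces and the principal's outcome, so regressing outcomes on feedback is biased. In addition, the population available for experiments may differ from the one on which the policy will be used.

Hu et al. (2025) combine these difficulties in the online strategic interaction model. Using the state-action pair as an instrument, they prove in their Theorem 5.4 that

$$
\tilde O\Big(\sum_{h=1}^H B^2 d_{\mathrm V,h}\,\tau_h\,C^{\mathrm f}_h\,\log\big(|\mathcal R\times\mathcal P\times\mathcal G\times\mathcal F|/\delta\big)\,\epsilon^{-2}\Big)\tag{1}
$$

episodes suffice. Here $d_{\mathrm V,h}$ is an Eluder dimension, $\tau_h$ measures ill-posedness, and $C^{\mathrm f}_h$ measures distribution shift. The classes $\mathcal R,\mathcal P$ model rewards and transitions, while $\mathcal G,\mathcal F$ are discriminator classes.

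The requirement on $\mathcal F$ is demanding. It must contain the conditional mean of every model error under the source population, which the principal does not know. A class that works for all populations can have log-cardinality at least linear in the number of types. This leads to a first question:

> *Can the principal learn at the same rate when only the rewards and transitions are realizable?*

The bound (1) is known to be optimal in $\epsilon$. Lower bounds in the other parameters are left open in Remark 5.6 of Hu et al. (2025). Hence a second question:

> *How does the minimax sample complexity depend on confounding, transfer and the unknown population?*

We answer both. Suppose for now that the parameters are the same at every step. Let $d$ be the Eluder dimension and $L$ the log-cardinality of the hypotheses at one step. Let $\kappa\le\tau C^{\mathrm f}$ be the transfer coefficient defined in Section 5. Let $D$ be the KL divergence of the source population from a reference population chosen by the principal. One may take $D=\mathrm{KL}(\text{source}\,\|\,\text{target})$, or $D\le\log|\mathcal T|$ for a finite type space $\mathcal T$. Finally, let $\Phi$ be the log-cardinality of a realizable discriminator class, with $\Phi=\infty$ if none is given. When $d,L,D$ exceed polylogarithmic thresholds, the minimax sample complexity is

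$$
\tilde\Theta\Big(W\big(L+\min\{\Phi,\ \tau D,\ WD\}\big)\Big),\qquad W=\frac{B^2H^2d\,\kappa}{\epsilon^2}.\tag{2}
$$

Our contributions are the two halves of this statement.

- We give one algorithm that attains (2) without knowing $\tau$, $\kappa$, $D$, or whether its discriminator class is realizable. The first branch of the minimum strengthens (1). The other two need no discriminator class.
- We prove the matching lower bound. It shows that (1) cannot be improved in its own parameters beyond logarithms. It also shows that, without discriminators, the dependence on $\tau$ at fixed $C^{\mathrm f}$ is quadratic.

### 1.1 Related Work

**RL with strategic agents.** Harris et al. (2022) use a principal's decisions as instruments. Yu et al. (2022) develop this idea for offline strategic MDPs. The closest work is Hu et al. (2025), from which we take the model, the moment equations, the quadratically penalized score and optimistic planning. Zhao et al. (2024) give upper and lower bounds for adaptive experiments with instruments in linear bandits.

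**Instrumental variables without closedness.** The assumption on $\mathcal F$ is the closedness condition of Dikkala et al. (2020), whose Theorem 1 tolerates an additive approximation error. Their Theorem 2 is the closest antecedent of our upper bound. For i.i.d. data, it treats normalized projections that are $\ell_1$-bounded combinations of test functions, and the $\ell_1$ norm multiplies every complexity term. This corresponds roughly to using a single simulated agent. Averaging over a panel keeps that factor off the model complexity $L$.

Bennett et al. (2023) replace closedness by a source condition and a realizable Lagrange multiplier. Lin and Syrgkanis (2026) need no richness of the test class, but seek policy improvement rather than near-optimality.

**Transfer of linear functionals.** Functionals can be easier to estimate than the structural function (Severini and Tripathi, 2012). Our coefficient $\kappa$ expresses this fact in the form of the transfer coefficient of Song et al. (2023).

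**Techniques.** The upper bound combines Maurey's sampling argument (Pisier, 1981), mixture supermartingales (Robbins, 1970) and a PAC-Bayesian change of measure (Catoni, 2007). Rigollet and Tsybakov (2011) use Maurey's argument with exponential weights in regression. The lower bound uses nearly orthogonal features, as in Du et al. (2020) and Lattimore et al. (2020). It also uses a second-moment calculation from sparse detection (Ingster et al., 2010).

## 2 Preliminaries

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$ and a fixed initial state $s_1$. A Markov policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$. A mixture of policies draws one of them at the start of the episode. A policy or mixture is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the optimum. We assume throughout that all objects are measurable and that optimal policies exist.

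A variable $\zeta$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3 The Online Strategic Interaction Model

We use the model of Hu et al. (2025). Step $h$ of an episode proceeds as follows.

- The principal observes $s_h$ and chooses $a_h$.
- An agent with hidden type $t_h\sim\mathcal P^{\mathrm s}_h$ arrives, independently of the past. Her best response generates feedback $e_h\sim F_h(\cdot\mid s_h,a_h,t_h)$.
- The principal observes $e_h$, the reward $r_h=R^*_h(s_h,a_h,e_h)+\xi_h$, and $s_{h+1}$.

Both $\xi_h$ and $s_{h+1}$ may be confounded with $t_h$. The instrument is valid in the following sense: conditionally on the entire history through $(s_h,a_h)$,

$$
\xi_h\text{ has mean zero},\qquad s_{h+1}\sim\mathbb E_{t\sim\mathcal P^{\mathrm s}_h,\ e\sim F_h(\cdot\mid s_h,a_h,t)}\,P^*_h(\cdot\mid s_h,a_h,e).\tag{3}
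$$

The principal knows $F$ and the target population $\mathcal P^{\mathrm t}$. The source population $\mathcal P^{\mathrm s}$, the noise law and $M^*=(R^*,P^*)$ are unknown.

### 3.1 Planning in the Online Strategic Interaction Model

For a function $\nu(s,a,e)$ at step $h$, define

$$
F_t\nu(s,a)=\int\nu(s,a,e)\,F_h(\mathrm de\mid s,a,t),\qquad
T^{\mathrm s}\nu=\mathbb E_{t\sim\mathcal P^{\mathrm s}_h}F_t\nu,\qquad
T^{\mathrm t}\nu=\mathbb E_{t\sim\mathcal P^{\mathrm t}_h}F_t\nu .
$$

A model $M=(R,P)$ induces a target MDP with rewards $T^{\mathrm t}R_h$ and transitions $T^{\mathrm t}P_h$. Let $\pi_M$ be its optimal policy and $V_{M,h}$ its optimal value function, with $V_{M,H+1}=0$. The principal can compute both. Let $J(\pi)$ be the value of $\pi$ in the target MDP of $M^*$, and let $J^*=\max_\pi J(\pi)$. The goal is to achieve $J^*-J(\hat\pi)\le\epsilon$ using source episodes only.

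### 3.2 Notation Guide

We write $\mathbb E^{\mathrm s,\pi}_h$ and $\mathbb E^{\mathrm t,\pi}_h$ for expectations over $(s_h,a_h,e_h)$ under $\pi$ and $M^*$, with the source and target population respectively.

Let $\mathcal M$ be a finite model class, for example $\mathcal R\times\mathcal P$, with step-$h$ components $\mathcal R_h,\mathcal P_h$. A model $M$ makes two *predictions* at step $h$. Each prediction $q$ has an observable residual $y_q$, a known set of contrasts $\mathcal N_q$, and an unknown error $\nu_q$. In the table, $V=V_{M,h+1}$.

| Prediction $q$ | Residual $y_q$ | Contrasts $\mathcal N_q$ | Error $\nu_q$ |
|---|---|---|---|
| $R_h$ | $R_h(s_h,a_h,e_h)-r_h$ | $\{R_h-R':R'\in\mathcal R_h\}$ | $R_h-R_h^*$ |
| $(P_h,V)$ | $P_hV(s_h,a_h,e_h)-V(s_{h+1})$ | $\{(P_h-P')V:P'\in\mathcal P_h\}$ | $(P_h-P_h^*)V$ |

Let $N_h\le|\mathcal M|$ be the larger of the numbers of distinct predictions of the two kinds, so that $|\mathcal N_q|\le N_h$. Let $\mathcal E^R_h,\mathcal E^P_h$ be the two sets of errors, and let $\mathcal E_h$ be their union.

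## 4 Algorithm and Methodology

The algorithm takes a *reference population* $\mu_h$ on the type space. It may also be given a finite class $\mathcal F_h$ of bounded functions of $(s,a)$. If none is given, set $\mathcal F_h=\{0\}$.

**Simulated agents.** For a prediction $q$ at step $h$, let $\Lambda_q$ be the law of the following random discriminator $f$. With probability $1/2$, draw $f$ uniformly from $\mathcal F_h$. Otherwise:

1. Draw a contrast $\nu$ uniformly from $\mathcal N_q$.
2. Draw a panel size $m\ge1$ with probability $1/(m(m+1))$.
3. Draw $t_1,\dots,t_m$ independently from $\mu_h$, and set $f=\frac1m\sum_{i=1}^mF_{t_i}\nu$.

**Confidence sets.** Let $\sigma=3B$, with $B$ from Assumption 5.1. Write $f^j=f(s_h^j,a_h^j)$ and $y_q^j$ for the values in episode $j$. Define

$$
S^k_q(f)=\sum_{j=1}^k\Big(f^jy_q^j-\tfrac12(f^j)^2\Big),\qquad
\mathcal L^k(q)=\sigma^2\log\mathbb E_{f\sim\Lambda_q}\exp\big(S_q^k(f)/\sigma^2\big).\tag{4}
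$$

**Algorithm 1 (Optimistic Planning with Simulated Agents).** Set $\mathcal C^0=\mathcal M$ and $\beta=\sigma^2\log(4H/\delta)$. For $k=1,\dots,K$:

1. Choose $M^k\in\arg\max_{M\in\mathcal C^{k-1}}V_{M,1}(s_1)$, or any model if the set is empty.
2. Run $\pi^k=\pi_{M^k}$ for one source episode.
3. Let $\mathcal C^k$ consist of the models whose $2H$ predictions all satisfy $\mathcal L^k(q)\le\beta$.

Output the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^K$.

### 4.1 Explanation of the Methodology

The ideal discriminator against $q$ is $g=T^{\mathrm s}\nu_q$. To reject $q$, however, it is enough to approximate $g$ with constant *relative* error. A panel of $m$ agents from the source population estimates $g$ without bias, and its mean squared error is at most $\mathbb E\nu_q^2/m\le\tau\,\mathbb Eg^2/m$. Thus $m=O(\tau)$ agents suffice, however small $\epsilon$ is.

The principal cannot sample source types. Drawing them from $\mu_h$ instead costs $mD$ in a change of measure. The mixture (4) adapts to the best panel size.

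## 5 Theoretical Results and Analysis

### 5.1 Assumptions

**Realizability.** We require realizability of the model only.

**Assumption 5.1.** We have $M^*\in\mathcal M$. For a known $B\ge1$, every $M\in\mathcal M$ satisfies $|R_h-R_h^*|\le2B$ and $|V_{M,h}|\le B$. Given the history through $(s_h,a_h)$, the noise $\xi_h$ is $B$-sub-Gaussian.

**Transfer and ill-posedness.** The following coefficients may be infinite.

**Definition 5.2.** The *transfer coefficient* $\kappa_h$ and the *type heterogeneity* $\theta_h$ are the smallest numbers in $[1,\infty]$ such that, for all $\nu\in\mathcal E_h$ and $\pi\in\{\pi_M:M\in\mathcal M\}$,

$$
(\mathbb E_h^{\mathrm t,\pi}\nu)^2\le\kappa_h\,\mathbb E_h^{\mathrm s,\pi}(T^{\mathrm s}\nu)^2,\qquad
\mathbb E_h^{\mathrm s,\pi}\,\mathbb E_{t\sim\mathcal P^{\mathrm s}_h}(F_t\nu)^2\le\theta_h\,\mathbb E_h^{\mathrm s,\pi}(T^{\mathrm s}\nu)^2 .
$$

The quantities $\tau_h,C_h^{\mathrm f}$ in (1), which we also take to be at least one, are the best constants in

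$$
\mathbb E_h^{\mathrm s,\pi}\nu^2\le\tau_h\,\mathbb E_h^{\mathrm s,\pi}(T^{\mathrm s}\nu)^2,\qquad
\mathbb E_h^{\mathrm t,\pi}\nu^2\le C^{\mathrm f}_h\,\mathbb E_h^{\mathrm s,\pi}\nu^2 .
$$

These inequalities range over all Markov policies and a set of errors containing $\mathcal E_h$. Jensen's inequality gives

$$
\kappa_h\le\tau_hC_h^{\mathrm f},\qquad\theta_h\le\tau_h.\tag{5}
$$

**Complexity measures.** Let $D_h=\mathrm{KL}(\mathcal P_h^{\mathrm s}\|\mu_h)$. Call $\mathcal F_h$ *realizable* if it contains $T^{\mathrm s}\nu$ for all $\nu\in\mathcal E_h$. Set $\Phi_h=\log|\mathcal F_h|$ in that case and $\Phi_h=\infty$ otherwise. Let $d_h$ be the distributional Eluder dimension defined in Appendix A.

### 5.2 Sample Complexity Results

**Theorem 5.3 (Upper bound).** Let

$$
L_h=\log(12HKN_h/\delta),\qquad\Gamma_h=\min\big\{\Phi_h,\ \theta_hD_h,\ \sqrt{KD_h}\big\}.
$$

Under Assumption 5.1, with probability at least $1-\delta$, Algorithm 1 satisfies

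$$
J^*-J(\hat\pi)=\frac1K\sum_{k=1}^K\big(J^*-J(\pi^k)\big)\lesssim B\sum_{h=1}^H\sqrt{\frac{d_h\kappa_h(L_h+\Gamma_h)}{K}} .
$$

In particular, let $d,\kappa,\theta,L,D,\Phi$ bound the corresponding quantities at every step, and put $W=B^2H^2d\kappa/\epsilon^2$. For an absolute constant $c$, the output is then $\epsilon$-optimal once

$$
K\ge c\,W\big(L+\min\{\Phi,\ \theta D,\ WD\}\big).
$$

**Remark 5.4 (Comparison with (1)).** Under the assumptions of Hu et al. (2025), we have $\Gamma_h\le\log|\mathcal F_h|$, $d_h\le d_{\mathrm V,h}$ and $N_h\le|\mathcal R_h||\mathcal P_h||\mathcal G_{h+1}|$. By (5) and Cauchy–Schwarz,

$$
\Big(\sum_h\sqrt{d_h\kappa_h(L_h+\Gamma_h)}\Big)^2\le\Big(\sum_hd_{\mathrm V,h}\tau_hC_h^{\mathrm f}\Big)\Big(\log|\mathcal R\times\mathcal P\times\mathcal G\times\mathcal F|+H\log\frac{12HK}\delta\Big).
$$

Steps with only one candidate have zero error and can be omitted from the sums. At most $\log_2|\mathcal R\times\mathcal P|$ steps remain, so the last term costs only a logarithmic factor. Thus Theorem 5.3 implies (1).

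Like (1), the $\Phi$ branch remains valid if the source has a different, unknown feedback kernel. The other two branches use the common known kernel $F$.

The gain can be exponential even when a realizable class exists.

**Example 5.5 (Many types).** Let the state $x$ be uniform on $\{\pm1\}^n$ at some step, with known transitions. Type $(i,b)\in[n]\times\{\pm1\}$ reports $e=2+bx_i$. Take $a\in\{\pm1\}$ and $\mathcal R_h=\{\pm ae/3\}$. Since $1\le e\le3$, we have $\tau_h,C^{\mathrm f}_h\le9$ for all populations.

The populations uniform on $\{(i,b_i):i\in[n]\}$ give $2^n$ distinct projections. A class realizable for all of them therefore has $\log|\mathcal F_h|\ge n\log2$. With uniform $\mu_h$ and no discriminator class, $\Gamma_h\le9\log(2n)$.

The coefficient $\kappa_h$ can also be far smaller than $\tau_hC_h^{\mathrm f}$.

**Proposition 5.6 (Small shifts).** If $\chi_h=\chi^2(\mathcal P_h^{\mathrm t}\|\mathcal P_h^{\mathrm s})$, then $\kappa_h\le2(1+\theta_h\chi_h)\prod_{i<h}(1+\chi_i)$.

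For instance, take $\mu_h=\mathcal P_h^{\mathrm t}$, and suppose that $\sum_h\chi_h\le1$ and $\chi_h,D_h\le1/\tau_h$. Then $\kappa_h=O(1)$ and $\Gamma_h\le1$. The ill-posedness disappears from Theorem 5.3, whereas (1) remains linear in it.

We now show that every branch of the upper bound is needed.

**Theorem 5.7 (Lower bound).** There is an absolute constant $c_0$ with the following property. Let $H\ge2$, $0<\epsilon\le1/16$, $\kappa\ge4$, $\tau\in[2,\infty]$, $\Phi\in[0,\infty]$ and $d,L,D\ge1$. Put

$$
W=H^2d\kappa/\epsilon^2,\qquad K_\star=W\big(L+\min\{\Phi,\tau D,WD\}\big),\qquad\ell=\log K_\star ,
$$

and suppose $d\ge c_0\ell^2$ and $L,D\ge c_0\ell$. Then there is a finite family of instances sharing $\mathcal M=\mathcal R\times\mathcal P$, $F$, $\mathcal P^{\mathrm t}$ and $\mathcal F$, such that:

1. Each instance satisfies Assumption 5.1 with $B=2$, and $\xi_h$ is bounded and independent of $(s_h,a_h)$.
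2. We have $\kappa_h\le\kappa$, $\tau_h\le\tau$ and $C_h^{\mathrm f}\le\max\{3,\kappa/\tau\}$. Also $d_h\le d$ for all $K\le K_\star^2$.
3. We have $\log N_h\le L$, $\log|\mathcal T|\le D$ and $\mathrm{KL}(\mathcal P_h^{\mathrm s}\|\mathcal P_h^{\mathrm t})\le D$. The class $\mathcal F_h$ is realizable, with $\log|\mathcal F_h|\le2L+\Phi$.
4. Every algorithm that uses $K\le K_\star/(c_0\ell^4)$ episodes fails, on some instance, to output an $\epsilon$-optimal policy or mixture with probability at least $1/2$.

Theorems 5.3 and 5.7 give (2) for constant $B$ and $\delta$. Three cases are worth displaying, where $C\ge3$ bounds $C^{\mathrm f}_h$ and we set $\kappa=\tau C$ in the first two.

| Setting | Minimax number of episodes, up to logarithms |
|---|---|
| Realizable discriminators, $D$ unrestricted | $H^2d\,\tau C\,(L+\Phi)/\epsilon^2$ |
| No discriminators | $H^2d\,\tau C\,(L+\tau D)/\epsilon^2$ |
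| No discriminators, $\tau$ unrestricted | $H^2d\kappa L/\epsilon^2+H^4d^2\kappa^2D/\epsilon^4$ |

The first row matches (1), since $L$ and $\Phi$ are per-step quantities. Finally, the maximum over policies in these coefficients cannot simply be dropped.

**Proposition 5.8.** There are families with $H=2$, $d_h\lesssim d_0\log(K+1)$ and $\log N_h,\Phi_h\le d_0$ in which the inequalities defining $\tau_h$ and $C_h^{\mathrm f}$ hold for the optimal policy with constants $1$ and $5/2$. Nevertheless, finding a $1/16$-optimal policy with probability greater than $1/2$ takes $e^{\Omega(d_0)}$ episodes.

## 6 Discussion and Conclusion

The feedback kernel, which the principal already needs for planning, also supplies the test functions needed for learning. This removes the discriminator assumption, and the matching lower bound identifies the cost of doing so.

Some questions remain. Our results are statistical, and we do not claim that (4) or optimistic planning can be computed efficiently. The lower bound concerns constant confidence and type spaces of at least polynomial size. With fewer types, quadratic tests such as that of Mikusheva and Sun (2022) might improve the term $\tau D$. Our hard targets also contain a type absent from the source, which a finite $C_h^{\mathrm f}$ permits. We do not determine the minimax rate under the stronger assumption of bounded density ratios.

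## Appendix A. The Distributional Eluder Dimension

Let $\mathcal E$ be a function class and $\Pi$ a family of distributions. Following Jin et al. (2021), $\dim_{\mathrm{DE}}(\mathcal E,\Pi,\omega)$ is the largest $n$ for which there are $\omega'\ge\omega$, $p_1,\dots,p_n\in\Pi$ and $\nu_1,\dots,\nu_n\in\mathcal E$ with

$$
\sum_{j<i}(\mathbb E_{p_j}\nu_i)^2\le\omega'^2<(\mathbb E_{p_i}\nu_i)^2\quad\text{for all }i.
$$

Let $\Pi_h$ consist of the true target laws of $(s_h,a_h,e_h)$ under the policies $\pi_M$. Define

$$
d_h=\dim_{\mathrm{DE}}(\mathcal E_h^R,\Pi_h,K^{-1/2})+\dim_{\mathrm{DE}}(\mathcal E_h^P,\Pi_h,K^{-1/2}).
$$

The dimension $d_{\mathrm V,h}$ is the same expression with $\mathcal E^P_h$ enlarged to $(\mathcal P_h-P_h^*)\mathcal G_{h+1}$. Both are taken to be at least one.

**Lemma A.1 (Jin et al., 2021, Lemma 41).** Suppose $|\nu|\le b$ for all $\nu\in\mathcal E$, and let $n=\dim_{\mathrm{DE}}(\mathcal E,\Pi,\omega)$. If $\nu_k\in\mathcal E$ and $p_k\in\Pi$ satisfy $\sum_{j<k}(\mathbb E_{p_j}\nu_k)^2\le\beta'$ for all $k\le K$, then

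$$
\sum_{k\le K}|\mathbb E_{p_k}\nu_k|\lesssim\sqrt{n\beta'K}+b\min\{n,K\}+K\omega .
$$

**Lemma A.2 (after Russo and Van Roy, 2013).** If $\mathbb E_p\nu=\langle x_p,w_\nu\rangle$ for vectors in the unit ball of $\mathbb R^{d_0}$, then $\dim_{\mathrm{DE}}(\mathcal E,\Pi,\omega)\lesssim d_0\log(2+1/\omega)$.

*Proof.* For a sequence as in the definition, put $\Sigma_i=\omega'^2I+\sum_{j<i}x_jx_j^\top$. Then $w_i^\top\Sigma_iw_i\le2\omega'^2$, so Cauchy–Schwarz gives $x_i^\top\Sigma_i^{-1}x_i\ge1/2$. Therefore

$$
(3/2)^n\le\det\Sigma_{n+1}/\det\Sigma_1\le\big(1+n/(d_0\omega^2)\big)^{d_0},
$$

which implies the claim. ∎

## Appendix B. Auxiliary Lemmas

We use two standard facts. *Ville's inequality* says that a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. The *Donsker–Varadhan inequality* says that $\log\mathbb E_\mu e^X\ge\mathbb E_\rho X-\mathrm{KL}(\rho\|\mu)$ for bounded $X$.

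**Lemma B.1.** Let $g_j$ be predictable and let $\zeta_j$ be conditionally $\sigma$-sub-Gaussian. Let $X_j\in[0,b]$ be adapted, with conditional means $\bar X_j$. Each of the following holds for all $k$ with probability at least $1-e^{-x}$:

$$
\text{(a)}\ -\sum_{j\le k}g_j\zeta_j\le\tfrac14\sum_{j\le k}g_j^2+2\sigma^2x,
$$

$$
\text{(b)}\ \sum_{j\le k}\bar X_j\le2\sum_{j\le k}X_j+2bx,\qquad
\text{(c)}\ \sum_{j\le k}X_j\le2\sum_{j\le k}\bar X_j+bx .
$$

*Proof.* Apply Ville's inequality to the exponentials of the partial sums of

$$
-\frac{g_j\zeta_j}{2\sigma^2}-\frac{g_j^2}{8\sigma^2},\qquad\frac{\bar X_j/2-X_j}{b},\qquad\frac{X_j-2\bar X_j}{b}.
$$

These are supermartingales, respectively by sub-Gaussianity, by $e^{-u}\le1-u/2$ on $[0,1]$, and by $e^u\le1+2u$ on $[0,1]$. ∎

## Appendix C. Proofs of the Upper Bounds

Fix a prediction $q$ at step $h$ and put $g=T^{\mathrm s}\nu_q$. Assumption 5.1 gives $|\nu_q|\le2B$. By (3), given the history through $(s_h^j,a_h^j)$,

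$$
y_q^j=g^j+\zeta^j,\qquad\zeta^j\text{ is }\sigma\text{-sub-Gaussian}.\tag{6}
$$

For a transition prediction, this follows from $|y_q|\le2B$ and Hoeffding's lemma. For a reward prediction, $\zeta=(\nu_q-g)-\xi_h$ is the sum of a $2B$-sub-Gaussian and a $B$-sub-Gaussian variable. It is $3B$-sub-Gaussian by Hölder's inequality.

**Lemma C.1 (Valid confidence sets).** With probability at least $1-\delta/2$, we have $M^*\in\mathcal C^k$ for all $k$.

*Proof.* For each of the $2H$ predictions $q$ of $M^*$, we have $g=0$. By (6), $\exp(S_q^k(f)/\sigma^2)$ is a supermartingale for every fixed $f$. So is its $\Lambda_q$-average, $\exp(\mathcal L^k(q)/\sigma^2)$. By Ville's inequality, this average ever exceeds $4H/\delta$ with probability at most $\delta/(4H)$. Take a union bound. ∎

**Lemma C.2 (Projected error).** With probability at least $1-\delta/2$, for all $h$, all $k\le K$ and all step-$h$ predictions $q$ with $\mathcal L^k(q)\le\beta$,

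$$
\sum_{j\le k}\mathbb E_h^{\mathrm s,\pi^j}(T^{\mathrm s}\nu_q)^2\le256\,\sigma^2(L_h+\Gamma_h).
$$

*Proof.* Let $v(s,a)=\mathrm{Var}_{t\sim\mathcal P_h^{\mathrm s}}(F_t\nu_q(s,a))$. Both $g^2$ and $v$ take values in $[0,4B^2]$. Define

$$
\hat G=\sum_{j\le k}(g^j)^2,\quad G=\sum_{j\le k}\mathbb E_h^{\mathrm s,\pi^j}g^2,\quad
\hat U=\sum_{j\le k}v^j,\quad U=\sum_{j\le k}\mathbb E_h^{\mathrm s,\pi^j}v .
$$

Apply Lemma B.1 with $x=L_h$. In part (a) use (6), and in parts (b) and (c) condition on the previous episodes. This gives

$$
S^k_q(g)\ge\tfrac14\hat G-2\sigma^2L_h,\qquad G\le2\hat G+\sigma^2L_h,\qquad\hat U\le2U+\tfrac12\sigma^2L_h.\tag{7}
$$

There are three events for each of at most $2N_h$ predictions per step. Hence (7) holds for all $h,q,k$ with probability at least $1-\delta/2$. We work on this event.

*The panel bound.* Suppose $D_h<\infty$ and fix $1\le m\le K$. Since $\nu_q\in\mathcal N_q$, the law $\Lambda_q$ selects contrast $\nu_q$ and size $m$ with probability at least $1/(2N_hm(m+1))\ge e^{-2L_h}$.

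If the panel were drawn from $(\mathcal P_h^{\mathrm s})^{\otimes m}$, its discriminator would satisfy $\mathbb Ef=g$ and $\mathbb Ef^2=g^2+v/m$ pointwise. The divergence of this law from $\mu_h^{\otimes m}$ is $mD_h$. By Donsker–Varadhan,

$$
\mathcal L^k(q)\ge S_q^k(g)-\frac{\hat U}{2m}-\sigma^2(mD_h+2L_h).
$$

Since $\mathcal L^k(q)\le\beta\le\sigma^2L_h$, the first inequality of (7) yields $\hat G\le2\hat U/m+4\sigma^2(5L_h+mD_h)$. The other two then give

$$
G\le\frac{8U}{m}+\sigma^2(43L_h+8mD_h)\qquad\text{for every }1\le m\le K.\tag{8}
$$

Note also that $8U\le32B^2K\le4\sigma^2K$.

*The branch $\theta_hD_h$.* Definition 5.2 gives $U\le(\theta_h-1)G$. Take $m=\min\{K,\lfloor16\theta_h\rfloor\}$. If $m=K$, then $8U/m\le4\sigma^2$. Otherwise $8U/m\le G/2$. In both cases, (8) gives $G\le\sigma^2(94L_h+256\,\theta_hD_h)$.

*The branch $\sqrt{KD_h}$.* If $D_h>K$, then $G\le4B^2K\le\sigma^2\sqrt{KD_h}$. Otherwise take $m=\min\{K,\lceil\sqrt{K/D_h}\rceil\}$, with $m=K$ if $D_h=0$. Then $mD_h\le2\sqrt{KD_h}$ and $K/m\le1+\sqrt{KD_h}$. Thus (8) gives $G\le\sigma^2(47L_h+20\sqrt{KD_h})$.

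*The branch $\Phi_h$.* If $\Phi_h<\infty$, then $g\in\mathcal F_h$, so $\mathcal L^k(q)\ge S_q^k(g)-\sigma^2(\Phi_h+\log2)$. By (7), $G\le\sigma^2(43L_h+8\Phi_h)$.

Taking the best of the three bounds proves the lemma. ∎

**Proof of Theorem 5.3.** Work on the events of Lemmas C.1 and C.2. Let $\nu_h^{k,R}$ and $\nu_h^{k,P}$ be the two errors of $M^k$ at step $h$. Optimism gives $J^*\le V_{M^k,1}(s_1)$. Telescope $V_{M^k,h}(s_h)$ along a target trajectory of $\pi^k$, and use the Bellman equation of $M^k$:

$$
\begin{aligned}
J^*-J(\pi^k)&\le\sum_h\mathbb E_h^{\mathrm t,\pi^k}\big[V_{M^k,h}-R_h^*-P_h^*V_{M^k,h+1}\big]\\
&=\sum_h\mathbb E_h^{\mathrm t,\pi^k}\big[\nu_h^{k,R}+\nu_h^{k,P}\big].
\end{aligned}\tag{9}
$$

Fix $h$ and one of the two kinds of error, denoted $\nu^k$. Since $M^k\in\mathcal C^{k-1}$, Definition 5.2 and Lemma C.2 give

$$
\sum_{j<k}\big(\mathbb E_h^{\mathrm t,\pi^j}\nu^k\big)^2\le256\,\sigma^2\kappa_h(L_h+\Gamma_h).
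$$

Apply Lemma A.1 with $b=2B$ and $\omega=K^{-1/2}$. Using $\min\{d_h,K\}\le\sqrt{d_hK}$, we obtain

$$
\sum_{k\le K}\big|\mathbb E_h^{\mathrm t,\pi^k}\nu^k\big|\lesssim B\sqrt{Kd_h\kappa_h(L_h+\Gamma_h)}.
$$

Summing in (9) proves the first claim. For the second, it suffices that $K$ exceed a large constant times both $WL$ and $W\min\{\Phi,\theta D,\sqrt{KD}\}$. The condition $K\gtrsim W\sqrt{KD}$ is equivalent to $K\gtrsim W^2D$. ∎

**Proof of Proposition 5.6.** For either population, the law of $(s_h,a_h)$ is generated by the auxiliary chain that draws $t_i$, then $e_i$, then $s_{i+1}\sim P_i^*(\cdot\mid s_i,a_i,e_i)$. The likelihood ratio between the two chains is $\prod_{i<h}(\mathrm d\mathcal P_i^{\mathrm t}/\mathrm d\mathcal P_i^{\mathrm s})(t_i)$, whose second moment is $\prod_{i<h}(1+\chi_i)$. By Cauchy–Schwarz,

$$
(\mathbb E_h^{\mathrm t,\pi}\nu)^2\le\prod_{i<h}(1+\chi_i)\cdot\mathbb E_h^{\mathrm s,\pi}(T^{\mathrm t}\nu)^2 .
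$$

With $g,v$ as above, Cauchy–Schwarz over types gives $(T^{\mathrm t}\nu-g)^2\le\chi_hv$. Hence $(T^{\mathrm t}\nu)^2\le2g^2+2\chi_hv$. Finally, $\mathbb E_h^{\mathrm s,\pi}v\le\theta_h\mathbb E_h^{\mathrm s,\pi}g^2$. ∎

## Appendix D. The Necessity of Each Term

We prove Theorem 5.7. At each step the principal must find one good action among too many to try. Its identity can also be inferred from rarely visited states, but only by solving a hard instrumental variable problem. Throughout, $c_0$ is sufficiently large, and hidden constants do not depend on it.

### D.1 Parameters

Note that $\ell\ge8$. Choose $A=2^\lambda-1$, with $\lambda$ an integer, such that $32K_\star\le A<128K_\star$. Then $\log(A+1)\le2\ell$.

Choose an absolute $c_1\ge1$ such that the bound in Lemma A.2 is at most $c_1d_0\ell$ whenever $\omega\ge1/K_\star$. Set

$$
d_0=\lfloor d/(c_1\ell)\rfloor,\qquad\rho^2=4\log A/d_0 .
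$$

Then $1/d\le\rho^2\lesssim\ell^2/d$, and so $\rho\le1/2$.

There are unit vectors $\phi_1,\dots,\phi_A\in\mathbb R^{d_0}$ with $|\langle\phi_a,\phi_j\rangle|\le\rho$ for $a\ne j$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $A(A-1)e^{-d_0\rho^2/2}<1$.

Put

$$
\Delta=\frac{8\epsilon}{H-1},\qquad\tau_0=\min\Big\{\tau,\frac{\kappa}{32\rho^2\Delta^2}\Big\},\qquad p=\frac{16\rho^2\Delta^2\tau_0}{\kappa},\qquad\Gamma_0=\min\{\Phi,\tau_0D\}.
$$

Since $\Delta\le1/2$, we have $32\rho^2\Delta^2\le2$. Consequently

$$
2\le\tau_0\le K_\star,\qquad p\le\tfrac12,\qquad\frac{\tau_0}{p}\gtrsim\frac W{\ell^2},\qquad\tau_0\gtrsim\frac{\min\{\tau,W\}}{\ell^2}.\tag{10}
$$

### D.2 A Hard Instrumental Variable Problem

**Lemma D.1.** There are finite sets $\mathcal X$ of states, $\mathcal T_0$ of types and $\mathcal Z$ of nuisance values, and an action-independent feedback kernel, with the following property. For each $(j,z)\in[A]\times\mathcal Z$ there are a reward function $u_{j,z}(x,e)$, a population $\mathcal P_{j,z}$ on $\mathcal T_0$, and a noise $\xi$ determined by the type and independent randomness, satisfying (i)–(iv). Here the state is uniform on $\mathcal X$, and $\mu_0$ is uniform on $\mathcal T_0$.

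(i) We have $|u_{j,z}|,|\xi|\le2$. The noise is centered under $\mathcal P_{j,z}$ and under $\mu_0$. Its law under $\mathcal P_{j,z}$ does not depend on $(j,z)$. Under $\mu_0$, the function $\mathbb E[u_{j,z}\mid x]$ is centered and bounded by $1$.

(ii) The error $\nu=u_{j,z}-u_{j^*,z^*}$ has the same second moment $I$ under $\mathcal P_{j^*,z^*}$ and $\mu_0$. Under the former, $\mathbb E\,\mathbb E[\nu\mid x]^2\ge I/\tau_0$. If $j\ne j^*$, then $I\ge1$.

(iii) Let $Q_{j,z}$ be the law of $(x,e,u_{j,z}+\xi)$ under $\mathcal P_{j,z}$. There are a law $Q_0$ and a number $n_0\ge\tau_0\max\{L,\Gamma_0\}/80$ such that, for every $j$, every $n\le n_0$ and uniform $z$,

$$
\chi^2\big(\mathbb E_zQ_{j,z}^{\otimes n}\,\big\|\,Q_0^{\otimes n}\big)\le1/16 .
$$

(iv) There are at most $e^L$ distinct pairs $(j,u_{j,z})$. Also $\log(A|\mathcal Z|)\le L+\Phi$ and $\log(2|\mathcal T_0|)\le D$.

*Proof.* **Case 1: $L\ge\Gamma_0$.** Here the nuisance lies in the reward function.

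Let $Z=\lceil e^{L/2}\rceil$, $\mathcal Z=[Z]$, $\mathcal X=\{\pm1\}^{A\times Z}$ and $\mathcal T_0=\{0,1\}^\lambda$. Let $\psi_1,\dots,\psi_A$ be the nonconstant parity functions on $\mathcal T_0$, which are centered and orthonormal. With $\gamma^2=1/(\tau_0-1)$, set

$$
\mathcal P_{j,z}=\mu_0,\qquad e=t,\qquad u_{j,z}=\psi_j(e)+\gamma x_{j,z},\qquad\xi=-\psi_j(t)+\eta .
$$

Here $\eta$ is independent, with density $\varphi(r)=\cos^2(\pi r/2)$ on $[-1,1]$. Property (i) is immediate. Property (iv) follows from $\log(AZ)\le2\ell+L/2+1\le L$ and $\log(2|\mathcal T_0|)\le2\ell+1\le D$.

If $j\ne j^*$, then $I=2+2\gamma^2$, and the projected second moment is $2\gamma^2=I/\tau_0$. If $j=j^*$, the error is a function of $x$ alone. This proves (ii).

The observed reward is $r=\gamma x_{j,z}+\eta$. Write $\varphi_\pm(r)=\varphi(r\mp\gamma)$. Under $Q_0$, let $(x,e)$ be uniform and let $r$ be independent with density $(\varphi_++\varphi_-)/2$. Then

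$$
\frac{\mathrm dQ_{j,z}}{\mathrm dQ_0}=1+x_{j,z}\,\varrho(r),\qquad\varrho=\frac{\varphi_+-\varphi_-}{\varphi_++\varphi_-}.
$$

Moreover,

$$
\mathbb E_0\varrho^2\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le4\gamma^2\int\big((\sqrt\varphi)'\big)^2=\pi^2\gamma^2\le10\gamma^2 .
$$

The likelihood ratios for distinct $z$ have inner product $1$ under $Q_0$. So the divergence in (iii) is at most $(1+10\gamma^2)^n/Z$. Take $n_0=L/(40\gamma^2)\ge\tau_0L/80$. For $n\le n_0$, the divergence is at most $e^{-L/4}\le1/16$.

**Case 2: $L<\Gamma_0$.** Here the nuisance lies in the source population.

Put $D_0=\min\{\Phi,D\}$, which is at least $c_0\ell$ because $\Phi>L$. Set

$$
Z=\lceil e^{D_0/2}\rceil,\qquad m=\lfloor\min\{\tau_0/2,\Phi/D_0\}\rfloor\ge1,\qquad\gamma^2=2m/\tau_0\le1 .
$$

Then $D_0/2\le\log Z\le D_0$ and $\Gamma_0/4\le mD_0\le\Phi$.

A state is a pair $(x,y)\in\{\pm1\}^{m\times Z}\times\{\pm1\}^A$. A type is a tuple $(j,l,i,w)\in[A]\times[m]\times[Z]\times\{\pm1\}$. This type draws a sign $v$ with mean $\gamma x_{l,i}$ and reports

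$$
e=(v-y_jw)/2 .
$$

Let $\mathcal Z=[Z]^m$. Let $\mathcal P_{j,z}$ be uniform on $\{(j,l,z_l,w):l\in[m],\,w=\pm1\}$, and set $u_{j,z}=y_je$ and $\xi=w$.

Property (i) holds because $w$ is a fair sign under each population and $y_j$ is independent of $x$. For (iv), there are $A$ reward functions, and $\log(AZ^m)\le L+\Phi$. Also $\log(4AmZ)\le3\ell+3+D_0/2\le D$.

Write $\bar x_z=\frac1m\sum_lx_{l,z_l}$. Under each population, $\mathbb E[e^2\mid x,y]=1/2$. Under $\mathcal P_{j^*,z^*}$, we have $\mathbb E[e\mid x,y]=\gamma\bar x_{z^*}/2$. For $j\ne j^*$, the error $(y_j-y_{j^*})e$ therefore has $I=1$ and projected second moment $\gamma^2/(2m)=1/\tau_0$. For $j=j^*$ it vanishes. This proves (ii).

Under $Q_{j,z}$ the reward is $r=(y_jv+w)/2$. Observing $(e,r)$ is the same as observing the signs $o_{+1}=e+r$ and $o_{-1}=e-r$. Direct substitution gives

$$
o_{y_j}=v,\qquad o_{-y_j}=-y_jw .
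$$

Let $Q_0$ make $(x,y,o_{+1},o_{-1})$ uniform. Then $\mathrm dQ_{j,z}/\mathrm dQ_0=1+\gamma\,o_{y_j}\bar x_z$.

The ratios for $z$ and $z'$ have inner product $1+\gamma^2O/m^2$, where $O=|\{l:z_l=z_l'\}|$. For independent uniform $z,z'$, the overlap $O$ is binomial with parameters $m$ and $1/Z$. Take

$$
n_0=\frac{m^2\log Z}{2\gamma^2}=\frac{\tau_0m\log Z}4\ge\frac{\tau_0\Gamma_0}{32}.
$$

For $n\le n_0$,

$$
1+\chi^2=\mathbb E\big(1+\gamma^2O/m^2\big)^n\le\mathbb E\,Z^{O/2}\le\big(1+Z^{-1/2}\big)^m\le\frac{17}{16}.
$$

The last step uses $m\le e^\ell$ and $\sqrt Z\ge e^{c_0\ell/4}$. This proves (iii). ∎

### D.3 The Instances

The action set is $[A]$. Step 1 has zero reward, constant feedback and equal populations. At each step $h\ge2$, independently of the past, the state is a special state $\circ$ with probability $1-p$ and is uniform on $\mathcal X$ otherwise. These transitions are known.

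Add a type $\star$ that always reports $e=\star$. Types in $\mathcal T_0$ report $0$ at $\circ$ and follow Lemma D.1 on $\mathcal X$. The target population is $\frac12\mu_0+\frac12\delta_\star$. The class $\mathcal R_h$ consists of the functions

$$
\begin{aligned}
R_{j,z}(\circ,a,0)&=\Delta\,\mathbf 1\{a=j\},\\
R_{j,z}(\circ,a,\star)&=2\Delta\langle\phi_a,\phi_j\rangle-\Delta\,\mathbf 1\{a=j\},\\
R_{j,z}(x,a,e)&=u_{j,z}(x,e)\ \text{ for }e\ne\star,\qquad R_{j,z}(x,a,\star)=0 .
\end{aligned}
$$

An instance selects $(j_h,z_h)$ for each $h\ge2$. This determines the reward function, the source population $\mathcal P_{j_h,z_h}$ and the noise. Type $\star$ has zero noise.

**Verification of items 1 and 3.** The target mean reward at $\circ$ is $\Delta\langle\phi_a,\phi_j\rangle$. On $\mathcal X$ it is centered, independent of the action, and at most $1/2$ in absolute value. Hence $|V_{M,h}|\le1$, and $V_{M,h}$ depends on $M$ only through $R_h$. Item 1 follows from (i), and $\log N_h\le L$ follows from (iv).

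Let $\mathcal F_h$ contain the projections of all errors in all instances. By (iv), $|\mathcal F_h|\le e^LA|\mathcal Z|\le e^{2L+\Phi}$. Both $\log|\mathcal T|$ and $\mathrm{KL}(\mathcal P^{\mathrm s}_h\|\mathcal P^{\mathrm t}_h)$ are at most $\log(2|\mathcal T_0|)\le D$.

**Verification of item 2.** Transition errors vanish. Fix any Markov policy $\pi$ and a reward error $\nu=R_{j,z}-R_{j^*,z^*}$. Then

$$
\mathbb E_h^{\mathrm t,\pi}\nu=\big\langle\mathbb E_{a\sim\pi_h(\cdot\mid\circ)}\phi_a,\ (1-p)\Delta(\phi_j-\phi_{j^*})\big\rangle.\tag{11}
$$

Lemma A.2 gives $d_h\le d$.

If $j=j^*$, then $\nu$ vanishes at $\circ$ and (11) is zero, so the remaining claims follow from (ii). Suppose $j\ne j^*$, and put $\alpha=(1-p)\Delta^2\pi_h(\{j,j^*\}\mid\circ)$. By (ii),

$$
\mathbb E_h^{\mathrm s,\pi}\nu^2=\alpha+pI,\qquad\mathbb E_h^{\mathrm s,\pi}(T^{\mathrm s}\nu)^2\ge\alpha+pI/\tau_0,\qquad I\ge1 .\tag{12}
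$$

Thus $\tau_h\le\tau_0\le\tau$.

The quantity $|\langle\phi_a,\phi_j-\phi_{j^*}\rangle|$ is at most $3/2$ for $a\in\{j,j^*\}$ and at most $2\rho$ otherwise. By (11) and Jensen's inequality,

$$
(\mathbb E_h^{\mathrm t,\pi}\nu)^2\le\tfrac94\alpha+4\rho^2\Delta^2=\tfrac94\alpha+\frac{\kappa p}{4\tau_0}.
$$

Together with (12), this gives $\kappa_h\le\kappa$.

Similarly, $|\nu(\circ,a,\star)|$ is at most $2\Delta$ for $a\in\{j,j^*\}$ and at most $4\rho\Delta$ otherwise. Hence

$$
\mathbb E_h^{\mathrm t,\pi}\nu^2\le\tfrac12(\alpha+pI)+2\alpha+\frac{\kappa p}{2\tau_0}.
$$

So $C_h^{\mathrm f}\le\frac12+\max\{2,\kappa/(2\tau_0)\}$. Since $\kappa/\tau_0\le\max\{\kappa/\tau,2\}$, this is at most $\max\{3,\kappa/\tau\}$.

### D.4 Completion of the Proof of Theorem 5.7

By (10) and (iii), $n_0/p\gtrsim K_\star/\ell^4$. Thus $K\le K_\star/(c_0\ell^4)$ implies

$$
Kp/n_0\le1/16,\qquad(K+1)/A\le1/16 .
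$$

Draw the pairs $(j_h,z_h)$ independently and uniformly. Fix $h\ge2$ and condition on the pairs at all other steps. Define a *null experiment* by changing step $h$ as follows. Visits to $\mathcal X$ produce independent draws from $Q_0$. Visits to $\circ$ produce $e=0$ and $r=\xi$. By (i), this experiment does not depend on $(j_h,z_h)$.

Fix $j$, and couple the null experiment with the real experiment given $j_h=j$. Use the same randomness for the algorithm, the other steps, the indicators of visits to $\mathcal X$, and the noise at $\circ$. Observations on $\mathcal X$ do not depend on actions, so they can be drawn in advance. By (iii) and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the first $\lfloor n_0\rfloor$ of them can be made to agree with probability at least $7/8$.

The two runs coincide unless one of three events occurs:

- these observations disagree;
- $\mathcal X$ is visited more than $n_0$ times at step $h$, which has probability at most $Kp/n_0$;
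- the null run plays $j$ at $\circ$ at step $h$.

The null run does not depend on $j$, and it plays at most $K$ actions at step $h$. Let $\hat\pi_h(j\mid\circ)$ be the probability that the output policy or mixture plays $j$ there. Averaging over $j$ gives

$$
\mathbb E\,\hat\pi_h(j_h\mid\circ)\le\frac1A+\frac18+\frac{Kp}{n_0}+\frac KA\le\frac14 .
$$

Put $Y=\frac1{H-1}\sum_{h\ge2}\hat\pi_h(j_h\mid\circ)$, so that $\mathbb EY\le1/4$. The state $\circ$ has probability at least $1/2$, and a wrong action there loses at least $\Delta(1-\rho)\ge\Delta/2$. Therefore

$$
J^*-J(\hat\pi)\ge\tfrac14(H-1)\Delta(1-Y)=2\epsilon(1-Y).
$$

An $\epsilon$-optimal output requires $Y\ge1/2$, which has probability at most $1/2$ by Markov's inequality. Some instance in the family therefore satisfies item 4. ∎

**Proof of Proposition 5.8.** Use the instances of Section D.3 with $H=2$, $\Delta=1/2$, $p=0$, a single noiseless source type, $\rho=1/2$ and $A=\lfloor e^{d_0/16}\rfloor$. The features exist as in Section D.1. There are $A$ reward functions and at most $A^2$ projections, and (11) bounds the dimension.

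Under the optimal policy, every nonzero error has source second moment and projected second moment equal to $\Delta^2$. Its target second moment is at most $\frac52\Delta^2$. The coupling of Section D.4 gives $\mathbb EY\le(K+1)/A$. Success with probability greater than $1/2$ thus requires $K+1>A/4$. ∎
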